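\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathrm T}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf The Optimal Trade-off between Sketch Size and Passes for Total Least Squares and Truncated Total Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many passes over the data a randomized algorithm needs for the total least squares (\textsc{Tls}) and truncated total least squares (\textsc{Ttls}) problems once it holds a sketch. Let $\eta$ be the distortion of the sketch, $\gamma\le\eta$ the relative singular value gap at the truncation threshold, and $r$ the smaller of the numbers of retained and discarded singular values. We give an algorithm that reaches high accuracy in $\widetilde{\mathcal O}(\min\{\sqrt{r\eta/\gamma},\,\eta/\gamma\})$ passes, whatever the size and condition number of the matrix. We prove that this is the best possible dimension-free bound, even if the rows of the sketch are chosen adaptively and only relative error $1/2$ is required. For \textsc{Tls}, and for truncation in the middle of the spectrum, the lower bound is tight in every large dimension.
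\end{abstract}

\section{Introduction}

When both $A\in\R^{m\times n}$ and $b\in\R^m$ contain errors, the system $Ax\approx b$ is commonly treated by total least squares (\textsc{Tls}) \cite{GV,VV}:
\[
\min\|[E,\ f]\|_F\quad\text{such that}\quad (A+E)x=b+f\ \text{ is solvable}.
\]
For discrete ill-posed problems one first discards the singular values of $C=[A,\ b]$ below a threshold $\tau$ and keeps the other $k$. This is truncated \textsc{Tls} (\textsc{Ttls}) \cite{FGHO}. Both solutions can be read from an \textsc{Svd} of $C$, which is too expensive for large problems.

For ordinary least squares, a random sketch with $\mathcal O(n)$ rows and $\mathcal O(\log(1/\varepsilon))$ passes over the matrix give accuracy $\varepsilon$ \cite{RT,AMT}. Here a \emph{pass} multiplies one vector by $C$ and then by $C^\T$. Xie, Wei and Xiang \cite{XWX} proposed randomized algorithms for \textsc{Tls} and \textsc{Ttls} with a similar aim. Their \textsc{Tls} algorithm solves systems with $C^\T C$. Their \textsc{Ttls} error estimate needs $\sigma_{k+1}/\sigma_k=\mathcal O((kn)^{-1/2})$, and it does not tend to zero as more samples are drawn. It remained open what randomization can achieve for these two problems.

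Several upper bounds have appeared since. Let $\gamma$ be the relative gap at the threshold. Diao et al.\ \cite{DSWY} approximate the \textsc{Tls} cost in input sparsity time, with polynomial dependence on the accuracy. Epperly, Park and Nakatsukasa \cite{EPN} compute the smallest singular vector in $\mathcal O(\gamma^{-1}\log(1/\varepsilon))$ passes, provided that the sketch has distortion $\eta=\mathcal O(\gamma)$. The \textsc{Ttls} solution is a spectral projection of one vector. It can therefore be computed with $\widetilde{\mathcal O}(k/\sqrt\gamma)$ passes by block Krylov iteration \cite{MM}, or with $\widetilde{\mathcal O}(1/\gamma)$ ridge regressions by principal component projection \cite{FMMS,AL}. The lower bounds for matrix-vector algorithms in \cite{BHSW,Chewi,DEM,Shamir} count all products equally and never exceed $n$. They say nothing about an algorithm that starts from a sketch with more than $n$ rows.

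In this paper we show that the optimal number of passes is, up to logarithmic factors,
\begin{equation}\label{main}
\min\left\{\sqrt{\frac{r\eta}{\gamma}},\ \frac\eta\gamma\right\},\qquad r=\min\{k,\ n+1-k\},\quad \gamma\le\eta .
\end{equation}
A sketch with $s$ rows has $\eta=\mathcal O(\sqrt{d/s})$, where $d\le n+1$ is the effective dimension at the threshold. The upper bound (Theorems \ref{cost} and \ref{error}) holds for every matrix. The lower bound (Theorem \ref{lower} and Corollary \ref{opt}) holds for all adaptive randomized algorithms in the model of Section 2. Three consequences are worth noting.
\begin{itemize}
\item \textsc{Tls} is harder than least squares. It takes about $\min\{n,\,(n/s)^{1/4}\gamma^{-1/2}\}$ passes, so about $n/\gamma^2$ rows are necessary and sufficient for a polylogarithmic number of passes.
\item Truncation in the middle of the spectrum is quadratically harder again. It takes about $\min\{n,\,(n/s)^{1/2}\gamma^{-1}\}$ passes.
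\item Between these cases the cost grows like $\sqrt r$, although computing the $r$ singular vectors by block iteration costs a factor $r$.
\end{itemize}

For $r=1$, the upper bound is close in spirit to the distributed eigenvector method of Garber, Shamir and Srebro \cite{GSS}. Our algorithm uses rational approximation of the sign function and shifted Krylov solves, as in \cite{Eshof,JS}. Its analysis combines polynomials on two intervals \cite{dBR} with the removal of outlying eigenvalues \cite{AxL}. The lower bound uses conditioning arguments of the kind found in \cite{BHSW,Chewi}, and adapts the Schur complement argument for eigenvector delocalization in \cite{ESY}. Its main new ingredient is that the hidden matrix keeps a smooth conditional density, even after a sketch with far more than $n$ rows has been seen.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e$ is the last coordinate vector of $\R^{n+1}$. The letter $c$ denotes positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides logarithms. Arithmetic is exact. Section 2 fixes the problem and the model, and Section 3 contains the perturbation estimates. The algorithm is analyzed in Section 4, the lower bounds are proved in Section 5, and Section 6 concludes.

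\section{Preliminaries}

Let $C=[A,\ b]$ have singular values $\sigma_1\ge\dots\ge\sigma_{n+1}\ge0$, and let $\sigma_k>\tau>\sigma_{k+1}$ with $1\le k\le n$. Partition the matrix of right singular vectors as
\[
V=\begin{bmatrix}V_{11}&V_{12}\\ v_{21}&v_{22}\end{bmatrix},\qquad V_{11}\in\R^{n\times k},
\]
and assume $v_{22}\ne0$. The \textsc{Ttls} solution is $x_\tau=-V_{12}v_{22}^\dagger$. For $k=n$, our assumptions amount to the genericity condition $\sigma_n(A)>\sigma_{n+1}$, and $x_\tau$ is the \textsc{Tls} solution \cite{VV}.

Put $G=C^\T C/\tau^2$ and let $p$ be the projection of $e$ onto the discarded singular subspace. Then
\begin{equation}\label{proj}
p=\tfrac12\bigl(I-\sign(G-I)\bigr)e,\qquad x_\tau=-\frac{p(1{:}n)}{p_{n+1}},\qquad p_{n+1}=\|p\|^2=\frac1{1+\|x_\tau\|^2}.
\end{equation}
We say that $(C,\tau)$ has \emph{gap} $\gamma$ if $|\sigma_i^2-\tau^2|\ge\gamma\tau^2$ for all $i$. The effective dimension is $d=\sum_i\sigma_i^2/(\sigma_i^2+\tau^2)$. It is $\mathcal O(k)$ when the discarded singular values decay quickly.

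An algorithm is given $\tau$ and accesses $C$ through two operations:
\[
\text{a \emph{probe}}\quad y\mapsto C^\T y,\qquad\qquad\text{a \emph{pass}}\quad v\mapsto(Cv,\ C^\T Cv).
\]
It may interleave them and choose each vector from the earlier answers and its random bits. A block of vectors counts as that many operations. Forming a sketch $SC$ with $s$ rows, or reading $s$ rows of $C$, takes $s$ probes. We count probes separately because a whole structured sketch can often be formed at the price of a few passes.

Write $\widetilde G=(SC)^\T SC/\tau^2$. The sketch has \emph{distortion} $\eta$ if
\begin{equation}\label{sketch}
\|(G+I)^{-1/2}(\widetilde G-G)(G+I)^{-1/2}\|\le\eta .
\end{equation}
The sample covariance of $s$ independent $N(0,\Sigma)$ vectors has expected error $\mathcal O(\sqrt{\|\Sigma\|\tr\Sigma/s}+\tr\Sigma/s)$ \cite{KL}. Taking $\Sigma=G(G+I)^{-1}$ shows that a Gaussian $S$ with $s=\mathcal O(d/\eta^2)$ rows satisfies \eqref{sketch} with probability $0.99$. Structured sketches with this property are given in \cite{CNW}.

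\section{Perturbation results}

The first lemma reduces the error in the solution to the error in $p$.

\begin{lemma}\label{solution}
If $\|\hat p-p\|\le\varepsilon\le p_{n+1}/2$, then $\hat x=-\hat p(1{:}n)/\hat p_{n+1}$ satisfies $\|\hat x-x_\tau\|\le2(1+\|x_\tau\|^2)^{3/2}\varepsilon$.
\end{lemma}
\begin{proof}
By \eqref{proj}, $\hat x-x_\tau=-[I,\ x_\tau](\hat p-p)/\hat p_{n+1}$ and $1/\hat p_{n+1}\le2(1+\|x_\tau\|^2)$.
\end{proof}

We also need a standard estimate for the sign function.

\begin{lemma}\label{signpert}
Let $M$ and $E$ be symmetric, let the eigenvalues of $M$ satisfy $|\lambda_i|\ge2\delta$, and let $\|E\|\le\delta$. Put $D=\sign(M+E)-\sign(M)$. Then $\|D\|\le\|E\|/\delta$ and $\|D-D_1\|\le\|E\|^2/\delta^2$, where in an eigenbasis of $M$
\[
(D_1)_{ij}=\frac{2E_{ij}}{|\lambda_i-\lambda_j|}\ \text{ if }\lambda_i\lambda_j<0,\qquad (D_1)_{ij}=0\ \text{ otherwise}.
\]
\end{lemma}
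\begin{proof}
Use $\sign(M)=\frac2\pi\int_0^\infty\re(M-\ii yI)^{-1}dy$ and apply the resolvent identity once or twice. The resolvents of $M$ and $M+E$ have norm at most $(\delta^2+y^2)^{-1/2}$, and the term linear in $E$ integrates to $D_1$.
\end{proof}

Finally, we regard the sketch as a perturbation of $G$. For $\zeta\in\mathbb C$ define
\[
R_q(\zeta)=\sum_{j=0}^{q-1}\bigl[(\widetilde G-\zeta I)^{-1}(\widetilde G-G)\bigr]^j(\widetilde G-\zeta I)^{-1}.
\]
This matrix equals its transpose, and it can be applied to a vector with at most $2q$ passes.

\begin{lemma}\label{neumann}
Let $N$ be positive definite. Suppose that $\|N^{-1}(\widetilde G-G)N^{-1}\|\le\eta$ and $\rho:=\|N(G-\zeta I)^{-1}N\|\le1/(3\eta)$. Then $R_q(\zeta)$ is well defined and
\[
\|N\bigl(R_q(\zeta)-(G-\zeta I)^{-1}\bigr)N\|\le2^{-q}\rho .
\]
\end{lemma}
\begin{proof}
Put $E=N^{-1}(\widetilde G-G)N^{-1}$ and $R=N(G-\zeta I)^{-1}N$, so that $\|RE\|\le1/3$. Then $\widetilde R=N(\widetilde G-\zeta I)^{-1}N=(I+RE)^{-1}R$ exists and $\|\widetilde RE\|\le1/2$. Iterating $R=\widetilde R+\widetilde RER$ gives $R-NR_q(\zeta)N=(\widetilde RE)^qR$.
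\end{proof}

\section{Randomized algorithms for \textsc{Tls} and \textsc{Ttls} problems}

In this section $(C,\tau)$ has gap $\gamma$, \eqref{sketch} holds, $\gamma\le\eta\le1/9$, and $0<\varepsilon\le1/2$. A gap larger than $\eta$ can be replaced by $\eta$.

\subsection{Algorithm \textsc{Sttls}}

The sketch is used to widen the gap from $\gamma$ to about $\gamma/\eta$ without changing the invariant subspaces. Put
\[
\delta=\frac{\gamma}{432\eta},\qquad \varepsilon_0=c(\varepsilon\delta)^2
\]
with $c$ small. Let $J$ be the largest integer with $2^{-J}\ge9\eta$, and let $q$ be the least integer with $(J+1)2^{-q}\le\varepsilon_0$. Define the real symmetric matrix
\begin{equation}\label{B}
B=\frac16\Bigl[I-2R_q(-1)+\sum_{j=0}^J2^{-j}\re R_q(1+\ii2^{-j})\Bigr].
\end{equation}

\begin{lemma}\label{filter}
The eigenvalues of $B$ lie in $[-1,-\delta]\cup[\delta,1]$, and exactly $k$ of them are positive. Moreover, $\|\sign(B)-\sign(G-I)\|\le\varepsilon_0/\delta$.
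\end{lemma}
\begin{proof}
With exact resolvents, \eqref{B} would equal $f(G-I)$, where
\[
6f(u)=\frac u{u+2}+\sum_{j=0}^J\frac{2^{-j}u}{u^2+4^{-j}},\qquad u\ge-1.
\]
Every term has the sign of $u$. The first has modulus at most $1$, and the term with index $j$ has modulus at most $\min\{2^j|u|,(2^j|u|)^{-1}\}$. Hence $|f|\le5/6$.

If $|u|\ge1$, the first term has modulus at least $1/3$. If $2^{-J}\le|u|\le1$, some term of the sum has modulus at least $2/5$. If $\gamma\le|u|\le2^{-J}$, the last term has modulus at least $2^{J-1}\gamma\ge\gamma/(36\eta)$. So $|f|\ge2\delta$ on the spectrum of $G-I$.

Apply Lemma \ref{neumann} with $N=(G+I)^{1/2}\succeq I$. We have $\rho=1$ for $\zeta=-1$, and $\rho\le3/y$ for $\zeta=1+\ii y$ with $0<y\le1$. Thus $\|B-f(G-I)\|\le(J+1)2^{-q}\le\varepsilon_0$. Weyl's inequality and Lemma \ref{signpert} finish the proof.
\end{proof}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm \textsc{Sttls}} (sketched truncated \textsc{Tls})
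\begin{enumerate}
\item Form $SC$ and compute its thin \textsc{Svd}.
\item Run the Lanczos process on $B$ from $e$. Stop at the first $t$ for which the Krylov space $\mathcal K_t=\mathrm{span}\{e,\dots,B^{t-1}e\}$ contains a vector $u$ with $\|e-Bu\|\le\varepsilon_0$.
\item Put $h=1/\log(1/\varepsilon_0)$. For each integer $j$ with $y_j=\exp(jh)\in[\varepsilon_0\delta,1/\varepsilon_0]$, let $u_j$ minimize $\|e-(B-\ii y_jI)u\|$ over the complex span of $\mathcal K_t$.
\item Set $z=\frac{2h}\pi\sum_jy_j\re u_j$ and $\hat p=(e-z)/2$. Return $\hat x=-\hat p(1{:}n)/\hat p_{n+1}$.
\end{enumerate}
\hrule\medskip

The stopping test and Step 3 are small tridiagonal least squares problems and need no further passes. The algorithm does not need to know $k$.

\subsection{Computational complexity}

The factor $\sqrt r$ in \eqref{main} comes from the following lemma. The negative eigenvalues near zero are treated as an interval, and the others are removed one at a time.

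\begin{lemma}\label{poly}
Let $0<\delta,\xi\le1/2$, and let $\Lambda\subset[-1,-\delta]\cup[\delta,1]$ contain at most $r$ negative points, where $r\ge1$. There is a real polynomial $\chi$ with $\chi(0)=1$, $|\chi|\le\xi$ on $\Lambda$, and
\[
\deg\chi\lesssim\min\{\sqrt{r/\delta},\,1/\delta\}\,\log\frac1{\xi\delta}.
\]
\end{lemma}
\begin{proof}
Let $L=\min\{1,r\delta\}\ge\delta$ and $\phi_0=2\arctan\sqrt L\in[\sqrt L,2\sqrt L]$. Parametrize $[-L,1]$ by
\[
u=-L+(1+L)\sin^2\frac\phi2=(1+L)\sin\frac{\phi-\phi_0}2\,\sin\frac{\phi+\phi_0}2,\qquad0\le\phi\le\pi .
\]
Since $|u|\le\frac12|\phi-\phi_0|(\phi+\phi_0)$, the inequality $|u|\ge\delta$ implies $|\phi-\phi_0|\ge w:=\delta/(4\sqrt L)$.

Let $D$ be the Dirichlet kernel of degree $\lceil8/w\rceil$, normalized by $D(0)=1$. It has modulus at most $1/5$ at distance at least $w$ from $2\pi\mathbb Z$. The function $D(\phi-\phi_0)+D(\phi+\phi_0)$ is even in $\phi$, so it is a polynomial in $u$. It is at least $4/5$ at $u=0$, and it has modulus at most $2/5$ when $|u|\ge\delta$. Normalizing and taking a power gives a polynomial $\chi_0$ with
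\[
\chi_0(0)=1,\qquad|\chi_0|\le\xi/4\ \text{ on }[-L,-\delta]\cup[\delta,1],\qquad\deg\chi_0\lesssim(\sqrt L/\delta)\log(1/\xi).
\]
If $L=1$, we are done.

Otherwise $r<1/\delta$. Let $T_a$ be the Chebyshev polynomial of degree $a=\lceil\log(4r)/\sqrt L\rceil$, so that $T_a(1+2L)\ge2r$. For each $\lambda\in\Lambda$ with $\lambda<-L$, put
\[
\chi_\lambda(u)=1-\frac{T_a(1-2u)}{T_a(1-2\lambda)}.
\]
This polynomial vanishes at $\lambda$, takes values in $[0,1]$ on $[-L,0]$, and is within $1/(2r)$ of $1$ on $[0,1]$. The product of these polynomials therefore has modulus at most $2$ on $[-L,1]$ and is at least $1/2$ at zero. Its degree is at most $ra\lesssim\sqrt{r/\delta}\,\log(4r)$. Multiply it by $\chi_0$ and normalize at zero.
\end{proof}

\begin{theorem}\label{cost}
With $r=\min\{k,n+1-k\}$, Algorithm \textsc{Sttls} makes
\[
\mathcal O\left(\min\left\{\sqrt{\frac{r\eta}\gamma},\ \frac\eta\gamma\right\}\log^3\frac1{\gamma\varepsilon}\right)\quad\text{passes}.
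\]
\end{theorem}
\begin{proof}
By Lemma \ref{filter}, either $B$ or $-B$ has $r$ negative eigenvalues. Lemma \ref{poly} with $\xi=\varepsilon_0$ bounds the number of Lanczos steps. Each step takes at most $2q(J+2)\lesssim\log^2(1/(\gamma\varepsilon))$ passes.
\end{proof}

The \textsc{Svd} in Step 1 costs $\mathcal O(sn\min\{s,n\})$ flops. The remaining work is $\mathcal O(n\min\{s,n\})$ flops per pass, in addition to the pass itself.

\subsection{Error estimates}

\begin{theorem}\label{error}
Algorithm \textsc{Sttls} gives $\|\hat p-p\|\le\varepsilon$. If $2\varepsilon(1+\|x_\tau\|^2)\le1$, then
\[
\|\hat x-x_\tau\|\le2(1+\|x_\tau\|^2)^{3/2}\,\varepsilon .
\]
\end{theorem}
\begin{proof}
By Step 2 there is a polynomial $\chi(u)=\prod_i(1-\omega_iu)$ of degree at most $t$ with $\|\chi(B)e\|\le\varepsilon_0$. Replacing each $\omega_i$ by its real part does not increase $|\chi|$ on the real axis. So we may assume that all $\omega_i$ are real, and then $|\chi(\ii y)|\ge1$. The polynomial $\chi(u)/\chi(\ii y_j)$ is an admissible residual polynomial in Step 3. Hence
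\[
\|e-(B-\ii y_jI)u_j\|\le\varepsilon_0,\qquad y_j\|u_j-(B-\ii y_jI)^{-1}e\|\le\varepsilon_0 .
\]
The Fourier transform of $\mathrm{sech}$ is $\pi\,\mathrm{sech}(\pi\,\cdot/2)$. For real $u\neq0$, Poisson summation therefore gives
\[
\frac{2h}\pi\sum_{j\in\mathbb Z}\frac{y_ju}{u^2+y_j^2}=\sign(u)\,\frac h\pi\sum_{j\in\mathbb Z}\mathrm{sech}(jh-\log|u|)=\sign(u)+\mathcal O(\exp(-\pi^2/h)).
\]
For $\delta\le|u|\le1$, the nodes omitted in Step 3 contribute $\mathcal O(\varepsilon_0)$. There are $\mathcal O(h^{-1}\log(1/\varepsilon_0))$ remaining nodes, so $\|z-\sign(B)e\|\lesssim\varepsilon_0\log(1/\varepsilon_0)$. Now apply Lemmas \ref{filter} and \ref{solution}.
\end{proof}

For \textsc{Tls}, the threshold need not be supplied.

\begin{corollary}\label{tls}
Suppose that $\sigma_n^2\ge(1+\gamma)\sigma_{n+1}^2>0$ and
\[
(1-\eta)C^\T C\preceq(SC)^\T SC\preceq(1+\eta)C^\T C .
\]
Then, with probability $0.99$, the \textsc{Tls} solution can be computed to the accuracy of Theorem \ref{error} in $\mathcal O(\sqrt{\eta/\gamma}\,\log^3(n/(\gamma\varepsilon)))$ passes.
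\end{corollary}
\begin{proof}
Let $\lambda=\sigma_{n+1}^2$ and $\zeta=(1-4\eta)\sigma_{n+1}(SC)^2$, so that $3\eta\lambda\le\lambda-\zeta\le5\eta\lambda$. Use Lemma \ref{neumann} with $G=C^\T C$, $\widetilde G=(SC)^\T SC$ and $N=G^{1/2}$. For some $q\lesssim\log(1/\gamma)$, the matrix $R_q(\zeta)$ is positive definite, and its norm equals $1/(\lambda-\zeta)$ up to relative error $c\gamma/\eta$.

From a random start, Lanczos finds the norm of a positive definite matrix to relative error $\xi$ in $\mathcal O(\xi^{-1/2}\log(n+1))$ steps, with probability $0.99$ \cite{KW}. Taking $\xi=c\gamma/\eta$ yields $\hat\lambda$ with $|\hat\lambda-\lambda|\le\gamma\lambda/8$. The threshold given by $\tau^2=(1+\gamma/2)\hat\lambda$ has $k=n$ and gap $\gamma/4$, and \eqref{sketch} holds for it. Apply Theorems \ref{cost} and \ref{error} with $r=1$.
\end{proof}

\section{Lower bounds}

Call $(C,\tau)$ \emph{admissible} if it has gap $\gamma$ and $n^{-6}\le\|x_\tau\|\le n^6$. On such inputs, Theorem \ref{error} gives relative error $1/2$ with $\log(1/\varepsilon)=\mathcal O(\log n)$.

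\begin{theorem}\label{lower}
There are absolute constants $c_0,n_0>0$ with the following property. Let $s\ge n\ge n_0$, $\eta=\sqrt{n/s}$ and $0<\gamma\le c_0\eta$. Suppose that a randomized algorithm makes at most $s$ probes and $t$ passes, and achieves $\|\hat x-x_\tau\|\le\frac12\|x_\tau\|$ with probability at least $2/3$ on every admissible input with $n$ unknowns and with $k$ in the range given below.
\begin{enumerate}
\item[(a)] If the range is $k=n$, then $t+1\gtrsim\min\{\sqrt{\eta/\gamma},\ n/\log n\}$.
\item[(b)] If $n$ is even and the range is $k=n/2$, then $t+1\gtrsim\min\{\eta/\gamma,\ n\}/\log^3n$.
\item[(c)] Let $100\log n\le r\le n/2$ and $\gamma\le c_0\eta r/n^2$. If the range is $1\le k\le r$, or if it is $n+1-r\le k\le n$, then $t+1\gtrsim n/\log^3n$.
\end{enumerate}
The hard inputs have $\mathcal O(s)$ rows.
\end{theorem}

The proof has two parts. First, with few passes no algorithm can find a vector concentrated in a narrow part of the spectrum of a hidden Gaussian matrix. Second, the \textsc{Ttls} solution of a suitable problem is such a vector.

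\subsection{Two hard examples}

Let $Z\in\R^{\nu\times\nu}$ have independent $N(0,1/\nu)$ entries, conditioned on $\|Z\|\le4$. The conditioning changes probabilities by at most $\exp(-c\nu)$. Define a symmetric $n\times n$ matrix $W$ in one of two ways.

\smallskip
\noindent\textbf{Example I.} $\nu=n$ and $W=ZZ^\T$.

\smallskip
\noindent\textbf{Example II.} $\nu=n/2$ and $W=\begin{bmatrix}\Delta I&Z\\Z^\T&-\Delta I\end{bmatrix}$, where $0<\Delta\le1$.

\smallskip
Choose an even $m\ge2s$ with $m\asymp s$, so large that $\sqrt{n/m}$ is below a small absolute constant. Put
\[
\alpha=\pm\sqrt{n/m},\qquad F=I+\alpha W,\qquad X=QF^{1/2},
\]
where $Q$ is a uniformly random $m\times n$ matrix with orthonormal columns, independent of $Z$. Note that $|\alpha|\asymp\eta$.

Consider a deterministic algorithm that makes at most $s$ probes and $t'\le\nu/2$ passes on $X$. We give it extra information and call everything revealed so far the \emph{record}. The record contains $X$ on a subspace $\cV\subset\R^n$ and $X^\T$ on a subspace $\cU\supset X\cV$. It also contains $Z^\T$ on a subspace $\cV_1\subset\R^\nu$ and $Z$ on a subspace $\cV_2\subset\R^\nu$. All four subspaces are initially zero. By linearity, we may assume that each probe uses a unit vector $y\perp\cU$, which is then added to $\cU$. Likewise each pass uses a unit vector $h\perp\cV$, and it is handled as follows.
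\begin{itemize}
\item In Example I, add $h$ to $\cV_1$ and reveal $Z^\T h$. Then add to $\cV_2$ the normalized component $h'$ of $Z^\T h$ orthogonal to $\cV_2$, and reveal $Zh'$.
\item In Example II, first split each pass in two, so that $h$ lies in one summand of $\R^\nu\oplus\R^\nu$. Add $h$ to $\cV_1$ or $\cV_2$ accordingly, and reveal $Z^\T h$ or $Zh$.
\end{itemize}
Each enlargement of $\cV_1$ or $\cV_2$ is called a \emph{step}, and there are at most $2t'$ steps. After the steps of a pass, $X^\T Xh=Fh$ is known. We complete the pass by revealing $Xh$, adding $h$ to $\cV$, and adding $Xh$ to $\cU$. Between passes we thus have $\cV=\cV_1$ and $\cV_2=Z^\T\cV_1$ in Example I, and $\cV=\cV_1\oplus\cV_2$ in Example II.

\subsection{What the sketch reveals}

Let $l$ be the number of probes made so far, and write $P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. The matrix $F-X^\T P_{\cU}X$ vanishes on $\cV$. Let $K$ be its restriction to $\cV^\perp$. Given the record, $K$ is a function of $Z$. We call $Z$ \emph{regular} at a given moment if
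\[
\|Z\|\le3\quad\text{and}\quad\|K-(1-l/m)I\|\le c_*|\alpha|,
\]
where $c_*$ is a sufficiently large absolute constant.

\begin{lemma}\label{regular}
With probability at least $1-\exp(-cn)$, $Z$ is regular throughout the run.
\end{lemma}
\begin{proof}
The bound $\|Z\|\le3$ is standard. Condition on $Z$, and write $X=OY$, where $O\in\R^{m\times m}$ is Haar orthogonal and $Y$ is $F^{1/2}$ padded with zero rows. Reveal also $O^\T$ on $\cU$. Given this information, $O^\T$ is a uniformly random isometry from $\cU^\perp$ onto $(O^\T\cU)^\perp$.

A pass adds $Yh$ to $O^\T\cU$. A probe adds a uniformly random direction in $(O^\T\cU)^\perp$, which we realize by projecting a fresh standard Gaussian vector. Hence
\[
O^\T\cU=\mathrm{span}\{\xi_1,\dots,\xi_l\}+Y\cV
\]
for independent standard Gaussian vectors $\xi_1,\xi_2,\dots$ in $\R^m$. Let $J_l$ be the leading $n\times n$ block of the projector onto $\{\xi_1,\dots,\xi_l\}^\perp$. For $h\perp\cV$,
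\[
h^\T Kh=\mathrm{dist}(Yh,O^\T\cU)^2=\min_{v\in\cV}\,(h+v)^\T F^{1/2}J_lF^{1/2}(h+v).
\]
So the eigenvalues of $K$ lie between the extreme eigenvalues of $F^{1/2}J_lF^{1/2}$. Since $\|F-I\|\lesssim|\alpha|$, it remains to control $M_l=J_l/(1-l/m)$ for $l\le m/2$.

By rotational invariance, $M_l$ is a martingale. For a fixed unit vector $v$, the number $v^\T J_{m/2}v$ has the $\mathrm{Beta}(m/4,m/4)$ distribution. Its subgaussian tail and a $1/4$-net give
\[
\mathbb P(\|M_{m/2}-I\|>u)\le2\cdot9^n\exp(-cmu^2).
\]
Thus $(\mathbb E\|M_{m/2}-I\|^n)^{1/n}\lesssim|\alpha|$. Doob's inequality gives $\max_{l\le m/2}\|M_l-I\|\lesssim|\alpha|$ with probability at least $1-\exp(-n)$.
\end{proof}

\begin{lemma}\label{smooth}
Before any step, the conditional law of $Z$ given the record has a density $\pi$ on the affine space $\{Z+E:E^\T\cV_1=0,\ E\cV_2=0\}$. If $Z$ is regular and $E$ is such a matrix with $\|E\|_F\le1$, then
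\[
\pi(Z+E)\,\pi(Z-E)\ge\pi(Z)^2\exp(-cn\|E\|_F^2).
\]
\end{lemma}
\begin{proof}
Put $a=m-n-1$. We claim that
\begin{equation}\label{posterior}
\pi(Z)\propto\exp\bigl(-\tfrac\nu2\|Z\|_F^2\bigr)\,(\det F)^{-a/2}(\det K)^{(a-l)/2}\quad\text{on }\{\|Z\|\le4,\ K\succ0\}.
\end{equation}
This holds at the start, when $K=F$ and $l=0$. Given $Z$ and the record, the unknown block of $X$, from $\cV^\perp$ to $\cU^\perp$, is $Q'K^{1/2}$ with $Q'$ a uniformly random isometry. Indeed, orthogonal maps of $\R^m$ that fix $\cU$ pointwise preserve both the law of $X$ and the record. Also $\dim\cU^\perp-\dim\cV^\perp=m-n-l$.

The answer to a probe is $w=K^{1/2}Q'^\T y$. Given $Z$ and the record, its density is proportional to
\[
(\det K)^{-1/2}(1-w^\T K^{-1}w)^{(a-l-1)/2}=\frac{\det(K-ww^\T)^{(a-l-1)/2}}{(\det K)^{(a-l)/2}}
\]
on the set where $K-ww^\T\succ0$. The new $K$ is $K-ww^\T$, so Bayes' rule preserves \eqref{posterior}.

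A step conditions on linear functionals of $Z$ determined by the record, so it only restricts the density to an affine subspace. At the end of a pass, $Kh$ is already known. The new part of $Xh$ has the known length $(h^\T Kh)^{1/2}$, and its direction is uniform and independent of $Z$. The matrix $K$ is replaced by a Schur complement, which divides $\det K$ by the known number $h^\T Kh$. This proves \eqref{posterior}.

Now follow the path $Z+uE$, $|u|\le1$, and let dots denote derivatives in $u$. The matrices $\dot W$ and $\ddot W$ vanish on $\cV$. We have $\|\dot W\|_F\lesssim\|E\|_F$, and $\ddot W$ has nuclear norm at most $2\|E\|_F^2$. Along the whole path,
\[
F=I+\mathcal O(|\alpha|),\qquad K=(1-l/m)I+\mathcal O(|\alpha|)\succeq I/4 .
\]
Therefore, with $K^{-1}$ extended by zero on $\cV$,
\[
\frac{d^2}{du^2}\log\pi=-\nu\|E\|_F^2+\frac\alpha2\tr\Bigl[\bigl((a-l)K^{-1}-aF^{-1}\bigr)\ddot W\Bigr]+\mathcal O(m\alpha^2\|\dot W\|_F^2).
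\]
On $\cV^\perp$, both $(a-l)K^{-1}$ and the compression of $aF^{-1}$ equal $mI+\mathcal O(m|\alpha|+n)$. The terms $mI$ cancel. Since $m\alpha^2=n$, the second derivative is $\mathcal O(n\|E\|_F^2)$, and the lemma follows.
\end{proof}

\subsection{Explored vectors are not spectrally concentrated}

Let $\mu_1\le\dots\le\mu_\nu$ be the singular values of $Z$, with left singular vectors $u_1,\dots,u_\nu$. For an interval $\mathcal I$, let $N(\mathcal I)$ be the number of $\mu_i$ in $\mathcal I$, and let $P_{\mathcal I}=\sum_{\mu_i\in\mathcal I}u_iu_i^\T$. Put $N_0=\lceil8\log n\rceil$.

\begin{lemma}\label{window}
Fix $\mathcal I=(a,a+\ell]$ with $a\ge0$. With probability at least $1-n^{-2}$, the following holds at the end of the run. If $N(\mathcal I)\ge N_0$, then every unit vector $y\in\cV_1$ satisfies
\[
\|P_{\mathcal I}y\|^2\lesssim\frac{t'n\ell^2}{N(\mathcal I)}.
\]
\end{lemma}
\begin{proof}
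Define
\[
H=\begin{bmatrix}0&Z\\Z^\T&0\end{bmatrix},\qquad\zeta=a+\ii\ell,\qquad\mathcal S=\cV_1\oplus\cV_2,\qquad\Phi=\ell\im\tr\bigl(P_{\mathcal S}(H-\zeta I)^{-1}\bigr).
\]
The function $\ell\im(\mu-\zeta)^{-1}$ is positive on $\R$ and at least $1/2$ on $\mathcal I$. Hence $\|P_{\mathcal I}y\|^2\le4\Phi$ for unit $y\in\cV_1$. We bound the growth of $\Phi$.

A step adds to $\mathcal S$ a unit vector $h\perp\mathcal S$ that lies in one summand of $\R^\nu\oplus\R^\nu$. The vector $g=Hh$ lies in the other summand, which we call $\mathcal O_h$. Let $H'$ be the compression of $H$ to $h^\perp$, and let $P'$ be its spectral projector for $\mathcal I$. The Schur complement formula gives
\[
h^\T(H-\zeta I)^{-1}h=-\bigl(\zeta+g^\T(H'-\zeta I)^{-1}g\bigr)^{-1}.
\]
The expression in parentheses has imaginary part at least $\|P'g\|^2/(2\ell)$. So the step increases $\Phi$ by at most
\begin{equation}\label{increment}
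2\ell^2/\|P'g\|^2 .
\end{equation}

\emph{A lower bound on $\|P'g\|$.} Condition on the record and on $H'$. The only unknown is the component of $g$ in $\mathcal Y=\mathcal O_h\cap\mathcal S^\perp$. Let $D$ be the number of singular values of $P'P_{\mathcal Y}$ that are at least $1/2$, and suppose $D\ge1$. Let $g_1\in\R^D$ be the component of $g$ along the corresponding right singular vectors, and condition on the rest of $g$ as well. Then $\|P'g\|\ge\frac12\|g_1-g_0\|$ for a fixed vector $g_0$.

Let $\pi_1$ be the conditional density of $g_1$, and let $\mathcal B\subset\R^D$ be the ball of radius $\sqrt{D/n}\le1$ about zero. Whenever $g_1$ corresponds to a regular $Z$, Lemma \ref{smooth} gives
\[
\pi_1(g_1+w)+\pi_1(g_1-w)\ge2\pi_1(g_1)\exp(-cD),\qquad w\in\mathcal B.
\]
Integrating over $w$ yields $\pi_1(g_1)\le\exp(cD)/\mathrm{vol}(\mathcal B)$. Consequently, for a small absolute constant $c'>0$,
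\[
\mathbb P\bigl(Z\text{ is regular and }\|P'g\|^2\le c'D/n\bigr)\le\exp(-D).
\]
There are at most $n$ steps, and $\exp(-N_0/2)\le n^{-4}$. By Lemma \ref{regular} and a union bound, with probability at least $1-n^{-2}$,
\begin{equation}\label{smallball}
\|P'g\|^2\ge c'D/n\quad\text{at every step with }D\ge N_0/2 .
\end{equation}

\emph{A lower bound on $D$.} Suppose that $N(\mathcal I)\ge N_0$ and that $\Phi\le1$ before the step. By interlacing, $P'$ has rank at least $N(\mathcal I)-1$. The matrix $H'$ has zero diagonal blocks and $\mathcal I\subset(0,\infty)$, so $P'P_{\mathcal O_h}P'=\frac12P'$. Hence
\[
P'P_{\mathcal Y}P'\succeq\tfrac12P'-P'P_{\mathcal S}P'.
\]
Extend $(H'-\zeta I)^{-1}$ by zero on $h$. It then differs from $(H-\zeta I)^{-1}$ by a matrix of rank one and norm at most $2/\ell$. Therefore $\tr(P'P_{\mathcal S}P')\le2(\Phi+2)\le6$, and at most $24$ eigenvalues of $P'P_{\mathcal S}P'$ exceed $1/4$. It follows that $D\ge N(\mathcal I)-25\ge N(\mathcal I)/2$.

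By \eqref{increment} and \eqref{smallball}, each step increases $\Phi$ by at most $\beta=4n\ell^2/(c'N(\mathcal I))$ as long as $\Phi\le1$. If $2t'\beta\le1$, induction gives $\Phi\le2t'\beta$ at the end. Otherwise the assertion follows from $\|P_{\mathcal I}y\|\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We may assume $t':=t+1\le\nu/2$. We use the following theorem of Szarek \cite{Szarek}: there are absolute constants $c_1,c_2>0$ such that, for $1\le j\le\nu/2$,
\begin{equation}\label{szarek}
\mathbb P\bigl(c_1j/\nu\le\mu_j\le c_2j/\nu\bigr)\ge1-\mathcal O(\exp(-cj^2))
\end{equation}
for the unconditioned Gaussian matrix.

\medskip\noindent\emph{Step 1: the parameters.}
We choose a window $\mathcal I_0=(a,a+\Delta]$ and numbers $\omega<\theta$ and $\delta\ge n^{-2}$. With probability $1-o(1)$, the window will contain at least $N_0$ singular values, and $\theta$ will have distance at least $\delta$ from $\omega$ and from the spectrum of $W$. Let $c_3$ be a large constant, and take $c_0$ small in terms of it.

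For (a), use Example I with $\alpha>0$ and
\[
a=0,\qquad\Delta=c_3\max\{\sqrt{\gamma/\eta},\ n^{-1}\log n\},\qquad\omega=-\Delta^2,\qquad\theta=-\Delta^2/2,\qquad\delta=\Delta^2/2 .
\]
For (b), use Example II with $\alpha>0$ and
\[
a=0,\qquad\Delta=c_3\max\{\gamma/\eta,\ n^{-1}\log n\},\qquad\omega=-\Delta,\qquad\theta=0,\qquad\delta=\Delta .
\]
In both cases, \eqref{szarek} gives $N(\mathcal I_0)\gtrsim n\Delta$ and $N(\mathcal I_0)\ge N_0$ with probability $1-o(1)$.

For (c), use Example I, with $\alpha<0$ for the first range and $\alpha>0$ for the second. With probability $1-o(1)$ we have $\mu_{\lceil r/2\rceil}\ge c_1r/(2n)$ and $\mu_r\le c_2r/n$. Then some $N_0$ consecutive singular values with indices in $[r/2,r]$ span an interval of length at most $4c_2N_0/n$. Let $i$ be the first of these indices.

Put $\rho=c_1/(16n)$ and $\mu_0=0$. Let $j_*\le i$ be the largest index with $\mu_{j_*}-\mu_{j_*-1}\ge4\rho$. It exists because $\mu_i\ge8r\rho$. The spacings between $\mu_{j_*}$ and $\mu_i$ are less than $4\rho$, so
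\[
\mu_{j_*}\ge4r\rho,\qquad\mu_{j_*+N_0-1}-\mu_{j_*}\le(4c_2+c_1/4)N_0/n .
\]
Let $a$ be the multiple of $\rho$ in $[\mu_{j_*}-\rho,\mu_{j_*})$, and put
\[
\Delta=(4c_2+c_1)N_0/n,\qquad\omega=a^2-\Delta(a+\Delta),\qquad\theta=(a-\rho)^2,\qquad\delta=\rho a\asymp r/n^2 .
\]
No singular value lies in $(a-3\rho,a]$, so the required properties hold. Only $a$, and the numbers computed from it, depend on $Z$. There are $\mathcal O(n)$ possible values of $a$.

\medskip\noindent\emph{Step 2: the input and its solution.}
Let $\vartheta=n^{-5}$, let $e_1$ denote the first coordinate vector, and define
\[
C=\begin{bmatrix}X&0\\ \alpha\vartheta(1+\alpha\omega)^{-1/2}e_1^\T&(1+\alpha\omega)^{1/2}\end{bmatrix},\qquad\tau^2=1+\alpha\theta .
\]
For fixed parameters, a probe or a pass on $C$ is simulated by one on $X$. Moreover,
\[
C^\T C-\tau^2I=\alpha M,\qquad M=\begin{bmatrix}W-\theta I+\mathcal O(\vartheta^2)\,e_1e_1^\T&\vartheta e_1\\ \vartheta e_1^\T&\omega-\theta\end{bmatrix}.
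\]
Thus $(C,\tau)$ has gap $|\alpha|\delta/4\ge\gamma$. The number of negative eigenvalues of $M$ is $1$ in (a), $n/2+1$ in (b), and $j_*\le r$ in (c). So $k$ lies in the required range.

Put $\mathcal I_j=(a,a+2^j\Delta]$ for $0\le j\le\lceil\log_2(4/\Delta)\rceil$. The left singular vectors of $Z$ are Haar distributed and independent of the singular values. Since $N(\mathcal I_j)\ge N_0$, concentration of the beta distribution gives, with probability $1-o(1)$,
\begin{equation}\label{overlap}
\|P_{\mathcal I_j}e_1\|^2\asymp N(\mathcal I_j)/n\qquad\text{for all }j .
\end{equation}

Let $P_+=\frac12(I+\sign M)$. By Lemma \ref{signpert},
\[
P_+e=\vartheta\begin{bmatrix}x_0\\0\end{bmatrix}+\mathcal O(\vartheta^2/\delta^2),\qquad x_0=\sum_{\lambda>\theta}\frac{\Pi_\lambda e_1}{\lambda-\omega},
\]
where $\lambda$ runs over the eigenvalues of $W$ and $\Pi_\lambda$ are its spectral projectors. The first $\nu$ coordinates of $x_0$ form the vector
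\[
w=\sum_{\mu_i>a}\varphi(\mu_i)\,u_iu_i^\T e_1,\qquad
\varphi(\mu)=\begin{cases}(\mu^2-\omega)^{-1}&\text{in Example I},\\[2pt] \frac12(\mu^2+\Delta^2)^{-1/2}&\text{in Example II}.\end{cases}
\]
In Example I, $w=x_0$. In Example II, $W$ splits into blocks $\left[\begin{smallmatrix}\Delta&\mu_i\\ \mu_i&-\Delta\end{smallmatrix}\right]$ with positive eigenvalue $\lambda_i=(\mu_i^2+\Delta^2)^{1/2}$. The corresponding component of $x_0$ is $(u_i^\T e_1)(2\lambda_i)^{-1}\bigl(1,\ \mu_i/(\lambda_i+\Delta)\bigr)$. This gives the formula for $w$ and shows that $\|x_0\|\le\sqrt2\|w\|$.

By \eqref{overlap}, $n^{-1/2}\lesssim\|x_0\|\le n^2$. The remainder $\mathcal O(\vartheta^2/\delta^2)=\mathcal O(\vartheta/n)$ is therefore $o(\vartheta\|x_0\|)$, and $n^{-6}\le\|P_+e\|\le2n^{-3}$. In \eqref{proj} we have $p=e-P_+e$ if $\alpha>0$, and $p=P_+e$ if $\alpha<0$. In both cases the input is admissible, and $x_\tau$ is a multiple of $x_0+o(\|x_0\|)$.

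Suppose that the algorithm succeeds. Then the first $\nu$ coordinates of $\hat x$ approximate a nonzero multiple of $w$ with relative error at most $1/\sqrt2+o(1)$. Their normalization $y$ thus satisfies
\begin{equation}\label{success}
|y^\T w|\ge\tfrac12\|w\| .
\end{equation}

\medskip\noindent\emph{Step 3: counting passes.}
Append one pass with the vector $\hat x$, so that $y\in\cV_1$. Fix the random bits of the algorithm. For each possible value of $a$, run the algorithm within its budget on the input built with that value, whether or not this input is admissible. Apply Lemma \ref{window} to each such run and each of its intervals $\mathcal I_j$. There are $\mathcal O(n\log n)$ pairs, so all these conclusions hold together with probability $1-o(1)$. In particular, they hold for the value of $a$ selected by $Z$.

With probability at least $2/3-o(1)$, both \eqref{overlap} and \eqref{success} hold as well. Let $\varphi_j$ be the supremum of $\varphi$ on $\mathcal I_j\setminus\mathcal I_{j-1}$, where $\mathcal I_{-1}=\emptyset$. Let $\varphi_*$ be its infimum on $\mathcal I_0$. Then
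\[
|y^\T w|\le\sum_j\varphi_j\,\|P_{\mathcal I_j}y\|\,\|P_{\mathcal I_j}e_1\|\lesssim\sqrt{t'}\,\Delta\sum_j2^j\varphi_j,
\qquad\|w\|\gtrsim\varphi_*\sqrt{N(\mathcal I_0)/n}.
\]
The counts $N(\mathcal I_j)$ have cancelled in the first estimate. By \eqref{success},
\[
t'\gtrsim\frac{N(\mathcal I_0)}{n\Delta^2\Gamma^2},\qquad\Gamma=\sum_j\frac{2^j\varphi_j}{\varphi_*}.
\]

In (a), $\varphi_j\lesssim4^{-j}\varphi_*$. So $\Gamma\lesssim1$ and $t'\gtrsim1/\Delta$.

In (b), $\varphi_j\lesssim2^{-j}\varphi_*$. So $\Gamma\lesssim\log n$ and $t'\gtrsim1/(\Delta\log^2n)$.

In (c), $\mu^2-\omega$ is at most $3\Delta(a+\Delta)$ on $\mathcal I_0$ and at least $2^{j-2}\Delta(a+\Delta)$ on $\mathcal I_j\setminus\mathcal I_{j-1}$. So $\Gamma\lesssim\log n$ and $t'\gtrsim n/(N_0\log^2n)$.

These are the three asserted bounds. \qed

\medskip
We can now show that \eqref{main} is optimal in all three parameters.

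\begin{corollary}\label{opt}
Let $r\ge1$ and $0<\eta\le1$, and let $\eta/\gamma$ exceed a large absolute constant. Put $T=\min\{\sqrt{r\eta/\gamma},\,\eta/\gamma\}$. There is a dimension $n\asymp T$ with the following property. An algorithm with at most $n/\eta^2$ probes and $t$ passes that attains relative error $1/2$ with probability $2/3$ on all admissible inputs with $\min\{k,n+1-k\}\le r$ must have
\[
t+1\gtrsim T/\log^3T .
\]
\end{corollary}
\begin{proof}
For a small fixed $c>0$, put
\[
r'=\min\{r,\lfloor c^2\eta/(16\gamma)\rfloor\},\qquad n=\lfloor c\sqrt{r'\eta/\gamma}\rfloor,\qquad s=\lceil n/\eta^2\rceil .
\]
Then $n\asymp T$, $r'\le n/2$ and $\gamma\le c_0\sqrt{n/s}\;r'/n^2$. If $r'\ge100\log n$, apply Theorem \ref{lower}(c). Otherwise $\sqrt{\eta/\gamma}\gtrsim n/\sqrt{\log n}$, and Theorem \ref{lower}(a) gives the claim.
\end{proof}

\section{Conclusion}

A sketch of distortion $\eta$ widens the relative gap of a \textsc{Tls} or \textsc{Ttls} problem from $\gamma$ to $\gamma/\eta$, and in the worst case no algorithm can get more from that many rows. Up to logarithmic factors, the optimal dimension-free number of passes is $\min\{\sqrt{r\eta/\gamma},\,\eta/\gamma\}$, and Algorithm \textsc{Sttls} attains it. Since $n+1$ passes reveal the whole matrix, the complexity for $k=n$ and for $k=n/2$ is determined in every large dimension.

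Several questions remain. For intermediate $r$, our matching lower bound uses a dimension comparable to the number of passes. For $k<n$, the algorithm takes the threshold as input, and finding a threshold for a prescribed $k$ may cost more. The lower bounds concern probes and passes, so they do not restrict the running time of methods that read every entry of $C$. Finally, we have not optimized the logarithmic factors or analyzed rounding errors.

\end{document}
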